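# Interval Orderings and the Query Complexity of Bitstring Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval ordering problem comes from the task of learning a hidden string of $m$ bits by testing guesses on prescribed intervals. An optimal ordering gives the best algorithm that searches one interval after the other. We ask how much an unrestricted algorithm can save. Classically, it saves at most a constant factor: the deterministic and the bounded-error randomized query complexity both have the order of the optimal ordering cost for the function $2^x-1$. This holds even for arbitrary set families. For interval families, the bounded-error quantum query complexity equals the optimal ordering cost for $2^{x/2}-1$, up to a factor polylogarithmic in that cost. This factor cannot be replaced by a constant. We also show that every interval family requires $\Omega(m)$ quantum queries. This improves the known bound $\Omega(m/\log m)$ and is tight for the family of all intervals.

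## 1 Introduction

We consider the following problem, which Dürr et al. [6, Section 2] formulated for intervals as a model of protein backbone reconstruction.

> **Problem 1.** Bitstring Reconstruction.
>
> **Input:** A family $\mathcal I$ of $n$ non-empty sets with union $[m]=\{1,\dots,m\}$, and an oracle for a hidden string $z\in\{0,1\}^m$. A query $(I,y)$, where $I\in\mathcal I$ and $y\in\{0,1\}^I$, returns whether $z_I=y$.
>
> **Task:** Determine $z$.

Let $\mathsf D(\mathcal I)$, $\mathsf R(\mathcal I)$, and $\mathsf Q(\mathcal I)$ be the optimal worst-case numbers of queries for deterministic, randomized, and quantum algorithms. The latter two may err with probability $1/3$.

The obvious algorithm fixes an ordering $(I_1,\dots,I_n)$ of $\mathcal I$. In step $j$, it searches through all assignments of the *exposed part* $E_j=I_j\setminus\bigcup_{i<j}I_i$. For a cost function $c$, let $\operatorname{opt}_c(\mathcal I)$ be the minimum of $\sum_j c(|E_j|)$ over all orderings. Throughout, we set
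$$f(x)=2^x-1\qquad\text{and}\qquad g(x)=2^{x/2}-1 .$$
A unique marked item among $M$ items can be found with $M-1$ classical queries, or with certainty with $O(\sqrt M)$ quantum queries [2]. Hence
$$\mathsf R(\mathcal I)\le \mathsf D(\mathcal I)\le \operatorname{opt}_f(\mathcal I)\qquad\text{and}\qquad \mathsf Q(\mathcal I)=O(\operatorname{opt}_g(\mathcal I)).\tag{1}$$

Dürr et al. [6] introduced Interval Ordering to optimize the classical algorithm. Pawlowski and Froese [10] solved it in $O(n^5)$ time whenever $c-c(0)$ is superadditive, which includes $f$ and $g$. Souza, da Rocha, and Lavor [12] improved this to $O(n^4)$. For arbitrary set families, the closely related Ordered Covering problem is NP-hard [11]. All these works optimize among orderings. However, an algorithm may also interleave its searches, abandon them halfway, or combine negative answers from different intervals. This raises a question which, to our knowledge, has not been considered: *does the optimal ordering cost measure the difficulty of the reconstruction problem itself?* (The oracle lower bound in [10] counts evaluations of the cost function and does not address this.)

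The closest results concern quantum algorithms for particular families. Cornelissen et al. [5] study Problem 1 as *search with generalized wildcards*. They express the quantum complexity of computing the parity of $z$ as an optimization problem over functions on the hypercube. They deduce that $\mathsf Q=\Theta(m)$ for the family of all prefixes. For the family of all intervals, the best lower bound we know of is $\Omega(m/\log m)$. It was obtained with three different methods by Cleve et al. [4, Lemma 7], Bun and Voronova [3, Theorem 19], and Cornelissen et al. [5, Theorem 4.4].

**Our Results.** Section 3 shows that the classical bounds in (1) are tight up to an absolute constant for every set family. Section 4 shows that the quantum bound is tight up to a polylogarithmic factor for every interval family. Some restriction on the family is necessary here, since the family of all subsets has $\operatorname{opt}_g=\Theta(m)$ but $\mathsf Q=O(\sqrt m)$ [1]. The main idea is to charge a *concave* function of the ordering cost for each component of a covered area. The simplest form of this idea already removes the logarithm from the bounds in [3, 4, 5]. In Section 5, we construct interval families on which every ordering can be beaten. Table 1 gives an overview.

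*Table 1: Query complexity of Bitstring Reconstruction. All hidden constants are absolute.*

| Algorithms | Families | Bound | Reference |
|---|---|---|---|
| classical | every set family | $\mathsf D,\mathsf R=\Theta(\operatorname{opt}_f)$ | Theorem 3 |
| quantum | every interval family | $\mathsf Q=\Omega(m/\log m)$ | [3, 4, 5] |
| quantum | every interval family | $\mathsf Q=\Omega(m)$ | Theorem 5 |
| quantum | every interval family | $\mathsf Q=\Omega(\operatorname{opt}_g/\log^6(\operatorname{opt}_g+2))$ | Theorem 10 |
| classical | some interval families | $\mathsf D\le(2/3+o(1))\operatorname{opt}_f$ | Proposition 12 |
| quantum | some interval families | $\mathsf Q=o(\operatorname{opt}_g)$ | Theorem 15 |

## 2 Preliminaries

Intervals consist of consecutive integers. Logarithms and the entropy $H$ are binary. We do not optimize constants.

We use the terminology of [10]. A *covered area* is a union of members of $\mathcal I$. The *components* of a subset of $[m]$ are its maximal intervals. A *covered interval* is a covered area that is an interval. If $\mathcal I$ consists of intervals, then each component of a covered area is a covered interval.

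Let $\mathcal I_X=\{I\in\mathcal I\mid I\subseteq X\}$. For a covered area $C$, the value $\operatorname{opt}_g(\mathcal I_C)$ is the least $g$-cost of a sequence of members of $\mathcal I$ with union $C$. Since $g$ is increasing, concatenating sequences gives
$$\operatorname{opt}_g(\mathcal I_{C\cup C'})\le \operatorname{opt}_g(\mathcal I_C)+\operatorname{opt}_g(\mathcal I_{C'}),\qquad \operatorname{opt}_g(\mathcal I_{C\cup J})\le \operatorname{opt}_g(\mathcal I_C)+g(|J\setminus C|)\tag{2}$$
for covered areas $C,C'$ and $J\in\mathcal I$. Superadditivity of $g$ gives $\operatorname{opt}_g(\mathcal I)\ge m\,g(1)\ge m/3$.

## 3 Classical Algorithms

In this section, $\mathcal I$ is an arbitrary set family. We show that a query lowers a suitable potential only by a constant in expectation. The potential is the remaining ordering cost minus the value of the partial information gathered so far. Entropy deficiency is a familiar potential from lifting theorems [7]. Here we weight it by ordering costs.

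For $K,A\subseteq[m]$, let $\rho_K(A)$ be the least $f$-cost of a sequence of members of $\mathcal I$ covering $A\setminus K$, where positions in $K$ never count as exposed. This function is non-increasing in $K$, and monotone and subadditive in $A$. Moreover, for $I\in\mathcal I$,
$$\rho_K([m])\le\rho_K(A)+\rho_{K\cup A}([m]),\qquad \rho_K(I)\le \rho_K(A)+2^{|I\setminus(K\cup A)|}.\tag{3}$$

A *state* consists of a set $K$ and a distribution of $z$ under which $z_K$ is constant. The *price* of a position $v$ is $\pi(v)=\rho_K(\{v\})$. The *deficiency* of $U\subseteq[m]$ is
$$\delta(U)=|U|-H(z_U\mid z_{[m]\setminus U}).$$
It is non-negative and, by the chain rule, monotone in $U$. With $U_t=\{v\mid \pi(v)>t\}$, the potential of the state is
$$\Psi=\rho_K([m])-8\int_0^\infty\delta(U_t)\,dt .$$

A *test* asks whether $z_A$ equals a given string, where $A\subseteq[m]\setminus K$ need not belong to $\mathcal I$. We condition the distribution on the answer. If the answer is positive, then we also add $A$ to $K$.

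Fix a state and a query $(I,y)$ whose answer is not yet determined. Sort $I\setminus K=\{v_1,\dots,v_k\}$ so that the prices satisfy $\pi_1\le\dots\le\pi_k$, and put $\pi_0=0$. Let $p_i>0$ be the probability that $z$ agrees with $y$ on $v_1,\dots,v_i$. Define
$$\rho=\rho_K(I),\qquad \beta_i=i+\log p_i,\qquad \ell(t)=|\{i\in[k]\mid\pi_i\le t\}|,\qquad T_j=\int_0^{\pi_j}(\beta_j-\beta_{\ell(t)})\,dt .$$
Note that $\beta_0=0$, $\beta_i\le i$, and $\pi_i\le\rho$. *Test $j$* compares $z$ with $y$ on $\{v_1,\dots,v_j\}$.

**Lemma 1.** *Test $j$ decreases $\Psi$ by at most $p_j(\rho+12\pi_j-8T_j)$ in expectation.*

*Proof.* Let $A=\{v_1,\dots,v_j\}$ and let $\xi$ be the answer. By (3), the term $\rho_K([m])$ decreases by at most $p_j\rho$ in expectation.

Fix $t$ and let $U$ be the set $U_t$ before the test. Conditioning on $\xi$ increases $\delta(U)$ by $H(\xi\mid z_{[m]\setminus U})$ in expectation. After a negative answer, $U_t$ is unchanged. After a positive answer, it is a subset of $U\setminus A$, and $\delta(U\setminus A)=\delta(U)-|U\cap A|$ because $z_A$ is now constant. So the expected increase of $\delta(U_t)$ is at most
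$$H(\xi\mid z_{[m]\setminus U})-p_j|U\cap A| .$$

For $t\ge\pi_j$, both terms vanish. For $t<\pi_j$, let $\ell=\ell(t)$. Then $|U\cap A|=j-\ell$, and $z_{[m]\setminus U}$ determines whether $z$ agrees with $y$ on $v_1,\dots,v_\ell$. A bit with mean $q$ has entropy at most $q(3/2+\log(1/q))$. Applying this with $q=p_j/p_\ell$ bounds the expected increase by
$$p_j\big(3/2+\log(p_\ell/p_j)-(j-\ell)\big)=p_j(3/2+\beta_\ell-\beta_j).$$
Integrating over $t$ proves the claim. ∎

**Lemma 2.** *Test $k$ decreases $\Psi$ by at most $2^{22}$ in expectation, or some test $j\in[k]$ does not decrease $\Psi$ in expectation.*

*Proof.* Let $r\in\{0,\dots,k\}$ be maximal with $\pi_1+\dots+\pi_r\le\rho/2$. By subadditivity and (3), we have $2^{k-r}\ge\rho/2$.

First, assume that $\beta_i\le r+17$ for all $i$. Write $\beta_k=r+17-u$ with $u\ge0$. Then $p_k=2^{\beta_k-k}\le2^{18-u}/\rho$ and $T_k\ge-u\rho$. By Lemma 1, the expected decrease for test $k$ is at most $2^{18-u}(13+8u)\le2^{22}$.

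Otherwise, choose $j\in\{0,\dots,k\}$ maximizing $\beta_j-16\pi_j/\rho$. The maximum exceeds $r+1$, so $j\ge\beta_j>r+1$. For $t<\pi_j$, the choice of $j$ gives
$$\beta_j-\beta_{\ell(t)}\ge16(\pi_j-t)/\rho\ge0,$$
and hence $T_j\ge8\pi_j^2/\rho$. The same integrand is also at least $\max\{0,r+1-\ell(t)\}$, which is the number of $i\le r+1$ with $\pi_i>t$. Hence $T_j\ge\pi_1+\dots+\pi_{r+1}>\rho/2$.

The geometric mean of these two bounds is $2\pi_j$. Thus $8T_j=2T_j+6T_j\ge\rho+12\pi_j$, and Lemma 1 applies. ∎

**Theorem 3.** *Every set family $\mathcal I$ satisfies $2^{-27}\operatorname{opt}_f(\mathcal I)\le\mathsf R(\mathcal I)\le\mathsf D(\mathcal I)\le\operatorname{opt}_f(\mathcal I)$.*

*Proof.* By averaging, some deterministic algorithm with at most $\mathsf R(\mathcal I)$ queries succeeds with probability at least $2/3$ on a uniform $z$. We simulate it, starting from $K=\emptyset$, where $\Psi=\operatorname{opt}_f(\mathcal I)$.

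As long as the answer to the current query is undetermined, we perform the test provided by Lemma 2. A negative answer settles the query, and a positive answer enlarges $K$, so at most $m$ tests are needed. Test $k$ always settles the query. Hence each query decreases $\Psi$ by at most $2^{22}$ in expectation.

With probability at least $1/6$, the output has probability at least $3/5$ in the final state. Otherwise, the success probability would be less than $\frac16+\frac56\cdot\frac35=\frac23$. In such a state, every bit has entropy less than $39/40$, so $\delta(U)\ge|U|/40$ for all $U$. It follows that
$$\int_0^\infty\delta(U_t)\,dt\ge\frac1{40}\sum_v\pi(v)\ge\frac{\rho_K([m])}{40},$$
and therefore $\Psi\le\frac45\operatorname{opt}_f(\mathcal I)$. In every state, $\Psi\le\operatorname{opt}_f(\mathcal I)$. The total expected decrease is thus at least $\operatorname{opt}_f(\mathcal I)/30$, which gives the lower bound. The upper bounds are (1). ∎

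## 4 Quantum Algorithms

In this section, we prove the two quantum lower bounds. Both use a set function which is large on average but varies little when a single interval is randomized.

### 4.1 A Variance Criterion

Let $\Phi\colon2^{[m]}\to\mathbb R$ have mean $\overline\Phi$. For $I\in\mathcal I$ and $Y\subseteq[m]\setminus I$, let $X$ be the union of $Y$ and a uniformly random subset of $I$. Let $\operatorname{sd}(\Phi)$ be the largest standard deviation of $\Phi(X)$ over all choices of $I$ and $Y$. Define
$$\lambda(\mathcal I)=\sup\{\,|\Phi(X_0)-\overline\Phi| \;:\; X_0\subseteq[m],\ \operatorname{sd}(\Phi)\le1\,\}.$$

The next lemma adapts the framework of Cornelissen et al. [5, Theorem 1.1] from parity to reconstruction. The symmetrization is a form of the automorphism principle [8]. We include a proof since we need both directions.

**Lemma 4.** *Every set family satisfies $\mathsf Q(\mathcal I)=\Theta(\lambda(\mathcal I))$.*

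*Proof.* For a query $q$, let $M_q[z,z']$ be $1$ if $q$ distinguishes $z$ from $z'$, and $0$ otherwise. Call a real symmetric matrix $\Gamma$ *feasible* if its diagonal is zero and $\|\Gamma\circ M_q\|\le1$ for all $q$. Here $\circ$ is the entrywise product and $\|\cdot\|$ is the spectral norm. The adversary theorem ([8] and [9, Theorem 1.1]), applied to the list of all oracle answers, states that $\mathsf Q(\mathcal I)=\Theta(\max\|\Gamma\|)$ over feasible $\Gamma$.

Let $\Gamma$ be feasible, and let $u$ be a real unit vector with $|u^{\top}\Gamma u|=\|\Gamma\|$. For $a\in\{0,1\}^m$, the matrix $\Gamma_a[z,z']=\Gamma[z\oplus a,z'\oplus a]$ is feasible, since shifts permute the queries. Let $D_a$ be diagonal with entries $u(z\oplus a)$. As $\sum_aD_a^2$ is the identity, $\Gamma'=\sum_aD_a\Gamma_aD_a$ is feasible. The Rayleigh quotient of the all-ones vector for $\Gamma'$ is $u^\top\Gamma u$, and $\Gamma'[z,z']$ depends only on $z\oplus z'$. So we may restrict attention to matrices of this form.

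These are exactly the matrices that are diagonal in the basis of characters, which are indexed by the sets $X\subseteq[m]$. Denote the eigenvalues by $\Phi(X)$. The original diagonal is zero if and only if $\overline\Phi=0$.

Let $\Pi$ project onto the strings that answer $q=(I,y)$ positively. Then $\|\Gamma\circ M_q\|=\|(1-\Pi)\Gamma\Pi\|$. In the basis of characters, $\Pi$ has one block for each $Y\subseteq[m]\setminus I$. This block projects onto a vector $v$ with entries $\pm2^{-|I|/2}$, and $\|(1-vv^\top)\Gamma v\|^2$ is the variance of $\Phi(X)$ for $I$ and $Y$. Thus $\max_q\|\Gamma\circ M_q\|=\operatorname{sd}(\Phi)$, and $\max\|\Gamma\|=\lambda(\mathcal I)$. ∎

The two functions constructed below are monotone. For fixed $I$ and $Y$, we write
$$\Phi^*=\Phi(Y\cup I)\qquad\text{and}\qquad\Delta=\Phi^*-\Phi(X)\ge0 .$$
The variance of $\Phi(X)$ is at most $\mathbb E[\Delta^2]$.

### 4.2 A Linear Lower Bound

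**Theorem 5.** *Every interval family satisfies $\mathsf Q(\mathcal I)=\Omega(m)$. For the family of all intervals, $\mathsf Q(\mathcal I)=\Theta(m)$.*

*Proof.* Let $\psi(\ell)=\ell+64\sqrt\ell$. Let $\Phi(X)$ be the minimum, over all $C$ with $X\subseteq C\subseteq[m]$, of the sum of $\psi(|D|)$ over the components $D$ of $C$. Then $\Phi(\emptyset)=0$ and $\overline\Phi\ge m/2$. By Lemma 4, it suffices to show that $\mathbb E[\Delta^2]=O(1)$.

Let $C$ be optimal for $X$, and let $h=|I\setminus C|$. Let $\ell_1\ge\dots\ge\ell_r$ be the lengths of the components that meet $I$. We replace these components by their union with $I$. Since $\psi$ is subadditive, merging with adjacent components does not increase the cost. For $r\ge1$, we have
$$\sqrt{h+\textstyle\sum_i\ell_i}\le\sqrt h+\sqrt{\ell_1}+\tfrac12\textstyle\sum_{i\ge2}\sqrt{\ell_i}.$$
Together with $64\sqrt h\le h+1024$, this gives the following bound, which also holds for $r=0$:
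$$\Delta\le1024+2h-32\sum_{i\ge2}\sqrt{\ell_i}.$$
The bound remains true if each $\ell_i$ is replaced by the length of the part of that component inside $I$.

Read $I$ from both ends up to the longest component, or entirely from the left if $r=0$. This yields two sequences of symbols. Each symbol is either "uncovered position" or "component part of length $\ell$". The sequences determine $I\setminus C$, and $X$ avoids this set with probability $2^{-h}$. Summing over all pairs of sequences gives
$$\mathbb E[e^{\Delta/8}]\le e^{128}\Big(\sum_{i\ge0}\theta^i\Big)^2,\qquad\text{where }\ \theta=\frac{e^{1/4}}2+\sum_{\ell\ge1}e^{-4\sqrt\ell}<0.7 .$$
Hence $\mathbb E[\Delta^2]=O(1)$. If all intervals are available, then $m$ singleton queries suffice. ∎

### 4.3 Arbitrary Interval Families

We now replace the length of a component by its ordering cost. Let $\mathcal I$ be an interval family, $N=\operatorname{opt}_g(\mathcal I)$, and $L=\lceil2\log N\rceil$. Since $\mathsf Q(\mathcal I)\ge1$, we may assume that $N$ exceeds a large absolute constant. In particular, $m\le3N\le2^L$.

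Cut $[m]$ into *cells* of $3L$ consecutive positions. The last cell may be shorter, and cells of length $3L$ are called *full*. The *weight* of a covered interval $D$ is
$$w(D)=\operatorname{opt}_g(\mathcal I_D)+L^3\cdot(\text{number of cells meeting }D).$$
For covered areas $C$ and sets $X\subseteq[m]$, define
$$\varphi(t)=t+\sum_{j=0}^{L-2}\min\{t,2^j\},\qquad c(C)=\sum_{D\text{ component of }C}\varphi(w(D)),\qquad \Phi(X)=\min_{C\supseteq X}c(C).$$
The function $\varphi$ is increasing, concave, and $L$-Lipschitz, with $\varphi(0)=0$. By (2), both $c$ and $\Phi$ are therefore subadditive. Moreover, $\Phi(\emptyset)=0$ and
$$N\le\Phi([m])\le L(N+L^3m)<2^{L-1}.$$
Pairing each set with its complement gives $\overline\Phi\ge N/2$.

Fix $I$ and $Y$. For each $X$, fix an optimal covered area $C=C(X)$. Suppose that $C$ meets $I$. Among the components meeting $I$, call one of maximum weight the *main* component and the others *minor*. Choose $j\in\{0,\dots,L-2\}$ so that the main weight lies in $[2^j,2^{j+1})$.

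Define $c_j$ like $c$, but omit the summand $\min\{t,2^j\}$ of $\varphi$ for all components that meet $I$. We study the quantity
$$\gamma:=\Phi^*-2^j-c_j(C)=\Delta+\sum_{D\text{ minor}}\min\{w(D),2^j\}\ \ge\ \Delta+\frac12\sum_{D\text{ minor}}w(D).\tag{4}$$
It bounds both $\Delta$ and the total minor weight. If $C$ does not meet $I$, then we set $\gamma=0$. In either case, $\gamma<2^L$.

**Lemma 6.** *The function $c_j$ is subadditive, and every covered area $C'$ has the following properties.*

1. *If $C'\supseteq Y\cup I$, then $c_j(C')\ge\Phi^*-2^j$.*
2. *Let $C'$ meet every full cell inside $I$, and add members of $\mathcal I_I$ to $C'$ one by one. Then each resulting component $D$ that meets $I$ satisfies*
$$c_j(D)\le c_j(C'\cap D)+LF_D+2L^4,$$
*where $F_D$ is the total $g$-cost of the exposed parts added inside $D$.*

*Proof.* The function $\varphi(t)-\min\{t,2^j\}$ is increasing, concave, $L$-Lipschitz, zero at zero, and at most $\varphi(t)$. This gives subadditivity. In the first statement, exactly one component meets $I$, so $c_j(C')\ge c(C')-2^j\ge\Phi^*-2^j$.

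For the second statement, consider a cell that meets $D$ but not $C'\cap D$. It meets $D\cap I$, and it is not a full cell inside $D\cap I$. So it is the first or the last cell meeting $D\cap I$. By (2), $w(D)$ thus exceeds the total weight of the components of $C'\cap D$ by at most $F_D+2L^3$. ∎

Next, we describe the uncovered positions of $I$. For $p\in I$, let
$$B(p)=\{q\in I\mid\text{every }J\in\mathcal I_I\text{ containing }q\text{ contains }p\}.$$
A *piece anchored at $p$* is a set $B(p)\cap[s,t]$ with $s\le p\le t$. At most $k$ pieces of size $k$ are anchored at $p$. Each piece contains pieces of all smaller positive sizes with the same anchor. We also need two observations.

* **(B1)** If $q\in B(p')$ and $p$ lies between $q$ and $p'$, then $q\in B(p)$.
* **(B2)** The set $B(p')\setminus B(p)$ consists of consecutive elements of $B(p')$.

The first holds because $\mathcal I$ consists of intervals. For the second, let $q\in B(p')\setminus B(p)$. Some $J\in\mathcal I_I$ contains $q$, and hence $p'$, but not $p$. So no position from $q$ to $p'$ lies in $B(p)$.

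**Lemma 7.** *Let $C'$ be a covered area with $G=I\setminus C'\neq\emptyset$. Call the non-empty sets $J\cap G$ with $J\in\mathcal I_I$ traces. Let $E$ be a trace with smallest maximum and $E'$ a trace with largest minimum. Then $E$ and $E'$ are pieces. If they intersect, then $G$ is a piece.*

*Proof.* A position of $C'$ between $\min G$ and $\max G$ lies in a member of $\mathcal I$ that avoids $G$. This member is contained in $I$. Therefore,
$$B(p)\cap[\min G,\max G]\subseteq G\qquad\text{for all }p\in G.$$

Let $p=\max E$. Every member of $\mathcal I_I$ that meets $E$ has a trace with maximum at least $p$, so it contains $p$. Thus $E\subseteq B(p)$, and the displayed inclusion gives $E=B(p)\cap[\min E,p]$. The argument for $E'$ is symmetric.

If $p\in E\cap E'$, then every member of $\mathcal I_I$ that meets $G$ contains $p$. Hence $G=B(p)\cap[\min G,\max G]$. ∎

Fix a scale $\tau$ with $L^6\le\tau\le2^L$, and let $k=\lfloor2\log(\tau/L^3)\rfloor\le2L$. Let $Z$ consist of the first and the last $\lfloor13\tau/L^2\rfloor$ positions of $I$ (or all of $I$, if it is shorter). Call a piece *vacant* if it is anchored in $Z$ and disjoint from $X$. Call $X$ *typical* if the following conditions hold.

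* **(T1)** $X$ meets every full cell inside $I$.
* **(T2)** Every family of disjoint vacant pieces $E$ of size at most $k$ satisfies $\sum_Eg(|E|)\le\tau/(100L)$.
* **(T3)** There are no two disjoint vacant pieces of size $k$, and there is no vacant piece of size $2k$.

**Lemma 8.** *The set $X$ is typical with probability $1-O(L^{10}/\tau^2)$.*

*Proof.* Condition (T1) fails with probability at most $m2^{-3L}\le\tau^{-2}$. Condition (T3) fails with probability at most
$$\big((k|Z|)^2+2k|Z|\big)2^{-2k}=O\big((\tau/L)^2\cdot L^{12}/\tau^4\big)=O(L^{10}/\tau^2).$$

For (T2), let $S$ be the largest value of the sum and let $\mu=L^3/\tau$. Then $\mu g(|E|)\le1$ whenever $|E|\le k$. Write $e^{\mu S}$ as a product of factors $1+(e^{\mu g(|E|)}-1)$ and expand it. Each term corresponds to a family of disjoint vacant pieces, and disjoint pieces are avoided by $X$ independently. With $E$ ranging over all pieces of size at most $k$ anchored in $Z$, we obtain
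$$\mathbb E[e^{\mu S}]\le\prod_E\Big(1+2^{-|E|}\big(e^{\mu g(|E|)}-1\big)\Big)\le\exp\Big(2\mu|Z|\sum_{i\ge1}i2^{-i/2}\Big)\le e^{468L}.$$
By Markov's inequality, (T2) fails with probability at most $e^{468L-L^2/100}\le\tau^{-2}$. ∎

The next lemma is the main step. If $\gamma$ is about $\tau$, then a single vacant piece is responsible for it. There are too many candidate pieces for a union bound, so we compare the optimal covered areas of different sets $X$.

**Lemma 9.** *We have $\Pr[\tau\le\gamma<2\tau]=O(L^{10}/\tau^2)$.*

*Proof.* By Lemma 8, it suffices to consider typical sets $X$ with $\tau\le\gamma<2\tau$.

*Step 1: Reduction to one piece.* By (4), the minor components have total weight at most $4\tau$. So they meet at most $4\tau/L^3$ cells. Let $q\in I\setminus C$ lie to the left of the main component. By (T1), each cell strictly between the first cell meeting $I$ and the cell of $q$ meets a minor component. Hence $q$ is among the first $3L(4\tau/L^3+2)\le13\tau/L^2$ positions of $I$. The right side is symmetric, so $I\setminus C\subseteq Z$.

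Starting from $C$, repeatedly add a member of $\mathcal I_I$ whose current trace is a piece of size at most $k$. Let $\widehat C$ be the final area and $G=I\setminus\widehat C$. The added parts are disjoint vacant pieces. By (T2), their total $g$-cost is at most $\tau/(100L)$.

If $G$ were empty, then Lemma 6 would give
$$\Phi^*-2^j\le c_j(\widehat C)\le c_j(C)+\tau/100+2L^4,$$
contradicting $\gamma\ge\tau$. So Lemma 7 applies. Its two traces are vacant pieces of size greater than $k$, and they intersect by (T3). Thus
$$G=B(p)\cap[s,t]\qquad\text{with }s=\min G,\ t=\max G,\ p\in G .$$
Again by (T3), $|G|<2k\le4L$.

Define four *zones* $V_1=[1,s)$, $V_2=(s,p)$, $V_3=(p,t)$, $V_4=(t,m]$, and let $a_i=c_j(C\cap V_i)$. Every component of $C$ or $\widehat C$ lies in one zone. At most $4L$ components of $\widehat C$ meet $I$, and the others are components of $C$. Hence (4) and Lemma 6 give
$$\sum_ia_i=\Phi^*-2^j-\gamma,\qquad c_j(\widehat C\cap V_i)\le a_i+\frac{\tau}{100}+8L^5\le a_i+\frac{\tau}{50}.\tag{5}$$

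*Step 2: Few types.* The *type* of $X$ consists of $j$, the index $i^*$ of the zone containing the main component, and the four numbers $\lfloor50a_i/\tau\rfloor$. We claim that only $O(L^4)$ types occur. Fix $j$ and $i^*$, for which there are $O(L)$ choices.

The minor components have total $c$-cost at most $4L\tau$. So $0\le a_i\le4L\tau$ for $i\in\{2,3\}\setminus\{i^*\}$.

Suppose that $i^*\ne1$. Let $b(X)$ be the $c$-cost of the components of $C$ that lie entirely to the left of $I$. Then
$$b(X)\le a_1\le c(C\cap V_1)\le b(X)+4L\tau .$$
Let $X'$ be another set with the same $i^*$, and mark its data by primes. The area $C'\cap V_1'$ covers the part of $Y$ to the left of $I$. So it can replace the components counted by $b(X)$. Optimality of $C$ gives $b(X)\le b(X')+4L\tau$. Hence $a_1$ is confined to a range of length $8L\tau$. The same holds for $a_4$ if $i^*\ne4$.

Thus each of the three rounded numbers with $i\neq i^*$ has $O(L)$ possible values. By (5), they leave $O(1)$ values for the fourth. This proves the claim.

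*Step 3: Equal types force a large overlap.* Let $X$ and $X'$ have the same type. We show that
$$2^{|G\cap G'|/2}\ge\tau/(2L).\tag{6}$$
Assume that $p\le p'$. Let $C''$ be the union of the following four covered areas:

* $\widehat C\cap V_1$ if $s\ge s'$, and $\widehat C'\cap V_1'$ otherwise;
* $\widehat C'\cap V_2'$;
* $\widehat C\cap V_3$;
* $\widehat C\cap V_4$ if $t\le t'$, and $\widehat C'\cap V_4'$ otherwise.

Then $Y\subseteq C''$, and every $q\in I\setminus C''$ lies in $[s,t]\cap[s',t']$. If $q\le p'$, then the second area shows that $q\in G'\subseteq B(p')$. If $q\ge p$, then the third area shows that $q\in G\subseteq B(p)$. Using (B1) when $q<p$ or $q>p'$, we get $q\in B(p)\cap B(p')$ in all cases. Hence $I\setminus C''\subseteq G\cap G'$. In particular, $X\subseteq C''$.

Since $|a_i-a_i'|\le\tau/50$, subadditivity and (5) give $c_j(C'')\le\Phi^*-2^j-\tau+8\tau/50$. Now add $I$ to $C''$. The two parts of Lemma 6 yield
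$$L\,g(|G\cap G'|)+2L^4\ge42\tau/50,$$
which implies (6).

*Step 4: Union bound.* Fix one representative $X'$ of each type. For any $X$ of that type, (B2) shows that $G\cap G'$ is a union of at most two runs of consecutive elements of $G'$. As $|G'|<4L$, there are $O(L^4)$ such sets. The set $X$ avoids one that satisfies (6), and a fixed set of this size is avoided with probability at most $4L^2/\tau^2$. Summing over these sets and over the $O(L^4)$ types proves the lemma. ∎

**Theorem 10.** *Every interval family $\mathcal I$ with $N=\operatorname{opt}_g(\mathcal I)$ satisfies*
$$\mathsf Q(\mathcal I)=\Omega\big(N/\log^6(N+2)\big)\qquad\text{and}\qquad\mathsf Q(\mathcal I)=O(N).$$

*Proof.* If $C$ does not meet $I$, then $X\cap I=\emptyset$, which has probability $2^{-|I|}$. In this case, $\Delta\le c(I)\le L(2^{|I|/2}+L^3|I|)$, so the contribution to $\mathbb E[\Delta^2]$ is $O(L^8)$.

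Otherwise, $\Delta\le\gamma<2^L$. Applying Lemma 9 to the at most $L$ scales $\tau=2^iL^6\le 2^L$ gives
$$\mathbb E[\Delta^2]\le O(L^8)+L^{12}+L\cdot O(L^{10})=O(L^{12}).$$
Thus $\operatorname{sd}(\Phi)=O(L^6)$, while $\overline\Phi-\Phi(\emptyset)\ge N/2$. Lemma 4 gives the lower bound, and (1) gives the upper bound. ∎

Since $f$ and $g$ are superadditive and vanish at zero, the algorithms of [10, 12] apply to both.

**Corollary 11.** *For a family of $n$ intervals, $O(n^4)$ arithmetic operations and cost evaluations suffice to compute reconstruction strategies with $O(\mathsf R(\mathcal I))$ deterministic queries and with $O(\mathsf Q(\mathcal I)\log^6(\operatorname{opt}_g(\mathcal I)+2))$ quantum queries, respectively.*

## 5 Beating the Best Ordering

In this section, we show that some loss is unavoidable in Theorems 3 and 10.

### 5.1 A Constant Classical Gap

It can pay to abandon a search once it has produced a single useful bit.

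**Proposition 12.** *For every $k\ge2$, there is an interval family with $\operatorname{opt}_f\ge3\cdot2^k-3$ and $\mathsf D\le2\cdot2^k+2k-3$.*

*Proof.* Let $m=3k$. Take $J=[1,k]$, $J'=[2k+1,3k]$, and all intervals containing $I=[k,2k+1]$. In any ordering, let $r\in\{0,1,2\}$ of the intervals $J,J'$ precede the first interval containing $I$. The cost is then at least $r(2^k-1)+2^{k+2-r}-1\ge3\cdot2^k-3$.

For the upper bound, query the $2^{k-1}$ assignments of $J$ whose last bit is $1$. This determines $z_k$. Determine $z_{2k+1}$ from $J'$ in the same way. Then $2^k-1$ queries determine $z_I$. Each of the remaining $2k-2$ bits takes one query. ∎

### 5.2 An Unbounded Quantum Gap

Let $y_j$ be the largest power of two dividing $j$. Take consecutive blocks $A_1,\dots,A_{2^h-1}$ of positions with $|A_j|=2\log y_j+2$. Let $\mathcal J_h$ consist of all unions of consecutive blocks. Every exposed part is a union of blocks, so superadditivity gives
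$$\operatorname{opt}_g(\mathcal J_h)\ge\sum_{j<2^h}y_j=h2^{h-1}.\tag{7}$$

For an interval $W$ of block indices, let $W_{<j}$ and $W_{>j}$ be its parts to the left and to the right of $j$. Define $F(\emptyset)=0$ and
$$F(W)=\min_p\Big\{\Big(\sum_{j\in W}p_j^2y_j^2\Big)^{1/2}+\sum_{j\in W}p_j\big(F(W_{<j})+F(W_{>j})\big)\Big\},$$
where $p$ ranges over the probability distributions on $W$.

**Lemma 13.** *We have $\lambda(\mathcal J_h)\le2F([1,2^h))$.*

*Proof.* Let $\operatorname{sd}(\Phi)\le1$. Let $X$ arise from any set $X_0$ by randomizing the blocks in $W$. We show by induction on $|W|$ that $|\mathbb E\,\Phi(X)-\Phi(X_0)|\le2F(W)$.

Let $p$ be optimal, and let $\xi_j$ indicate that $X$ agrees with $X_0$ on $A_j$. The variable $u=\sum_jp_j(2^{|A_j|}\xi_j-1)$ has mean zero and variance at most $4\sum_jp_j^2y_j^2$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_jp_j\,\mathbb E[\Phi(X)\mid\xi_j=1]-\mathbb E\,\Phi(X)\Big|=\big|\mathbb E[u\,\Phi(X)]\big|\le2\Big(\sum_jp_j^2y_j^2\Big)^{1/2}.$$
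Apply the induction hypothesis to $W_{<j}$, for each outcome on $W_{>j}$, and then to $W_{>j}$. This shows that $\mathbb E[\Phi(X)\mid\xi_j=1]$ is within $2F(W_{<j})+2F(W_{>j})$ of $\Phi(X_0)$. ∎

**Lemma 14.** *We have $F([1,2^h))=o(h2^h)$.*

*Proof.* Call $\eta_j=F(W)-F(W_{<j})-F(W_{>j})$ the *gain* of $j$ in $W$, and let $\eta_j^+=\max\{\eta_j,0\}$. Then
$$\sum_{j\in W}(\eta_j^+/y_j)^2\le1.\tag{8}$$
If some gain is positive, this follows by choosing $p_j$ proportional to $\eta_j^+/y_j^2$. Otherwise it is trivial. In particular, $F(W)\le y_j+F(W_{<j})+F(W_{>j})$, which we call *cutting at $j$*.

Let $v_i=\max_{0\le a\le i}2^{-a}F([1,2^a))$. Cutting everywhere gives $v_i\le i/2$. Note that $F(W)$ depends only on the sequence $(y_j)_{j\in W}$. Every prefix or suffix $W$ of $[1,2^i)$ satisfies
$$F(W)\le(v_i+1)|W|.\tag{9}$$
Indeed, the binary expansion of $|W|$ splits its sequence into copies of $[1,2^a)$, each accompanied by one entry $2^a$, and we cut at these entries.

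Fix an integer $K\ge2$ and let $h\ge h_0:=K^{K^3}$. We show that
$$2^{-h}F([1,2^h))\le v_{h-d}+6d/K\qquad\text{for some }d\in[1,h].\tag{10}$$
By induction, this gives $v_h\le6h/K+h_0$ for all $h$. As $K$ is arbitrary, the lemma follows.

*Choosing $d$.* Let $P(s)=F([s,2^h))$, and let $\eta_j(s)$ be the gain of $j$ in $[s,2^h)$. Let $b_j$ be the least $b\in[0,y_j)$ with $\eta_j(j-b)\le y_j/K$. If there is none, let $b_j=y_j-1$. In both cases,
$$\eta_j(j-b_j)\le y_j/K+b_j+1.\tag{11}$$
The gain of $j$ exceeds $y_j/K$ for at least $b_j$ values of $s$. By (8), each $s$ is counted for at most $K^2$ indices $j$. Hence $\sum_jb_j\le K^22^h$.

Call $h-\log y_j$ the *depth* of $j$. At each depth, the values $y_j$ sum to $2^{h-1}$. Among the $K^3$ depth ranges $(K^{r-1},K^r]$ with $1\le r\le K^3$, there is a range $(d/K,d]$ on which the $b_j$ sum to at most $2^h/K$.

Put $i=h-d$, and call the multiples of $2^i$ in $[1,2^h)$ *marks*. These are the indices of depth at most $d$. For marks of depth at most $d/K$, reset $b_j=0$ and use $\eta_j(j)\le y_j$ in place of (11). Then
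$$\sum_{j\text{ mark}}b_j\le2^h/K,\qquad\sum_{j\text{ mark}}\eta_j^+(j-b_j)\le(d/K+2)2^h.\tag{12}$$

*Moving from right to left.* For a mark $j$, let $s=j-b_j$, and let $j'\ge0$ be the largest multiple of $2^i$ less than $s$. By definition,
$$P(s)-P(j+1)=F([s,j))+\eta_j(s).$$
Since $b_j<y_j$, we have $y_{j-a}=y_a$ for $1\le a\le b_j$. So the marks in $[s,j)$ have $y$-values summing to at most $b_j$ at each of the $d$ depths. Cutting at all these marks and using (9) gives
$$F([s,j))\le(v_i+1)b_j+db_j .$$
We also have
$$P(j'+1)-P(s)\le(v_i+1)(s-1-j')+2^i .$$
This is trivial if $s=j'+1$, and otherwise follows from (9) by cutting at $s-1$. Since $j-j'\ge2^i$, the last three displays yield
$$P(j'+1)-P(j+1)\le(v_i+2)(j-j')+db_j+\eta_j(j-b_j).$$

Start at the last mark $j$, where $P(j+1)\le v_i2^i$. Repeatedly pass from $j$ to $j'$ until reaching $0$. Summing and using (12), we obtain
$$2^{-h}P(1)\le v_i+4+2d/K .$$
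As $d\ge K$, this proves (10). ∎

Combining Lemmas 4, 13, and 14 with (7) gives the separation.

**Theorem 15.** *The interval families $\mathcal J_h$ satisfy $\mathsf Q(\mathcal J_h)=o(\operatorname{opt}_g(\mathcal J_h))$ as $h\to\infty$.*

## 6 Conclusion

Optimal ordering costs determine the classical query complexity of Bitstring Reconstruction up to a constant factor. For interval families, they also determine the quantum query complexity up to a polylogarithmic factor, but not up to a constant.

The exact size of both gaps remains open. Classically, our bounds place the worst ratio $\operatorname{opt}_f/\mathsf D$ between $3/2$ and $2^{27}$. In the quantum case, we do not expect the exponent $6$ to be optimal. It is also open whether $\mathsf D(\mathcal I)$ can be computed exactly, or $\mathsf Q(\mathcal I)$ approximated within a constant factor, in polynomial time for interval families.
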